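# A Wilks inequality for nonconvex regression networks with Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood-ratio confidence intervals for the output of a regression network. The model class may be any compact class that contains the true function. We need no convexity, smoothness, identifiability or bound on the number of parameters. We do assume Gaussian noise of known variance, a random test input, and Gaussian features. The last assumption holds exactly for deep linear networks with Gaussian inputs, and in the many-patch limit for deep ReLU networks with centred average pooling.

In this setting the ordinary likelihood-ratio statistic can diverge. After adding one pseudo-observation and interpolating linearly between networks, it has mean at most 2 and an exponential tail, at every sample size. The mean is at most 1 if the class is star-shaped about the truth, and both constants are sharp. If the amount of overfitting diverges, then at most noise levels all limit laws lie below $2\chi^2(1)$ in increasing convex order. We also obtain finite-sample confidence sets with the $\chi^2(1)$ critical value for any full-batch training algorithm that fits the data at least as well as the true function does.

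## 1 Introduction

A prediction of a neural network is far more useful when it comes with a confidence interval for the true regression function. Sluijterman, Cator and Heskes (2023) proposed to construct one by inverting a likelihood-ratio test. Their method, DeepLR, retrains the network with a pseudo-observation at the input of interest and interpolates between the resulting outputs. It keeps the values at which the statistic stays below a $\chi^2(1)$ quantile.

The method rests on the belief that one constraint costs about one degree of freedom, however complicated the model. Their supporting theorem needs a smooth likelihood, conditions on its Hessian, and parameter estimates that converge faster than $n^{-1/4}$. They note that they cannot verify these assumptions, and they ask for a more general theory.

Such a theory faces two obstacles. First, network classes are not convex, so distant solutions compete and local expansions fail. Second, a flexible fit is biased. Even over a convex cone, the statistic for a fixed linear hypothesis can have arbitrarily large mean (Batlle et al., 2023).

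**Contribution.** We show that both obstacles disappear for Gaussian regression at a random input with Gaussian features.

- For every well-specified compact class, an interpolated likelihood-ratio statistic has mean at most 2 and a universal exponential tail (Theorem 1). The same holds for random Gaussian contrasts of the fitted values, with no assumption on the features.
- When the overfitting diverges, the statistic is asymptotically below $2\chi^2(1)$ in increasing convex order, outside a vanishing set of noise levels (Theorem 2).
- Retraining with one pseudo-observation gives a finite-sample test for any full-batch algorithm that fits at least as well as the truth (Theorem 3).

The factor 2 cannot be lowered, and neither the interpolation nor the assumption on the features can simply be dropped (Proposition 5).

**Organisation.** Section 2 states the results and compares them with related work. Section 3 gives examples and Section 4 discusses the limitations. The proofs are in the appendix.

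## 2 Likelihood-ratio intervals without convexity

### 2.1 Problem formulation

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$, with $n\ge2$. The inputs $X_0,\dots,X_n$ are i.i.d. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs, and $\sigma$ is known. The target is $c_0=f_0(X_0)$. All probabilities include the randomness of $X_0$.

The networks $f_\theta$ are indexed by a compact metric space $\Theta$, with $f_\theta(x)$ continuous in $\theta$. The model is well specified: $f_0=f_{\theta_0}$ for some $\theta_0\in\Theta$. By *Gaussian features* we mean:

**(G)** The process $\theta\mapsto f_\theta(X_0)-f_0(X_0)$ is centred Gaussian.

The class is *star-shaped* if it contains $f_0+\lambda(f_\theta-f_0)$ for all $\theta$ and all $\lambda\in[0,1]$. Convex classes are examples. We put $\kappa=1$ for star-shaped classes and $\kappa=2$ otherwise.

We write $Z$ for a standard normal variable, $\bar\Phi$ for its tail function, and $x_\pm=\max(\pm x,0)$.

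### 2.2 Confidence intervals based on the likelihood ratio

Let $L(\theta)=\sum_{i=1}^n(Y_i-f_\theta(X_i))^2$, and let $\hat f$ be a minimising network. The ordinary statistic is
$$T(c)=\sigma^{-2}\big(\inf\{L(\theta):f_\theta(X_0)=c\}-\min L\big).$$
The smallest interval containing $\{T\le u\}$ is $\{H\le u\}$, where
$$H(c)=\max\Big(\inf_{c'\le c}T(c'),\ \inf_{c'\ge c}T(c')\Big).$$

The *interpolated statistic* is the convex envelope of $T$:
$$\bar T(c)=\inf\{(1-\lambda)T(c_1)+\lambda T(c_2):\ (1-\lambda)c_1+\lambda c_2=c,\ 0\le\lambda\le1\}.$$
The loss is convex in the outputs. So if $\bar T(c)\le u$, some combination of the outputs of two networks passes through $c$ with excess loss at most $u\sigma^2$. This is the kind of evidence that DeepLR looks for. Since the set of pairs $(f_\theta(X_0),L(\theta))$ is compact, convex duality gives
$$\sigma^2\bar T(c)=\sup_{t\in\mathbb R}\min_\theta\big[L(\theta)-2t(f_\theta(X_0)-c)\big]-\min L.\tag{1}$$

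Finally, let $S(c)$ be $\bar T(c)$ computed after the observation $(X_0,c)$ has been added to the data. This replaces $L$ by $L_c(\theta)=L(\theta)+(c-f_\theta(X_0))^2$. As $L\le L_c$ and $\min L_c\le\min L+(\hat f(X_0)-c)^2$, we have
$$\bar T(c)\le S(c)+\sigma^{-2}(\hat f(X_0)-c)^2.\tag{2}$$
Bounds on $S(c_0)$ therefore carry over to $\bar T(c_0)$ whenever the prediction is consistent, at any rate.

### 2.3 High-level idea

Add a pseudo-observation whose label exceeds $c_0$ by $t$. Rotating the $n+1$ observations changes neither the squared loss nor, under (G), the law of the features. To the optimiser, the added error therefore looks like a slight increase in the ordinary noise.

A network that fits better than $f_0$ must correlate with the noise, by at least half its squared error. So the larger its error, the more readily it follows the pseudo-observation. In the cost of moving the prediction back to $c_0$, these two effects cancel. The argument treats bias and variance together and never expands the likelihood.

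### 2.4 Distribution of the test statistic

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $n$ and every class as in Section 2.1.*

*(a) Under (G),*
$$\mathbb E\,S(c_0)\le\kappa\qquad\text{and}\qquad\mathbb P(S(c_0)>u)\le Ce^{-u/36}\quad(u\ge0).$$
*In particular, $\mathbb E\,\bar T(c_0)\le\kappa+\sigma^{-2}\,\mathbb E(\hat f(X_0)-c_0)^2$.*

*(b) Drop (G) and fix arbitrary inputs $x_1,\dots,x_n$. Replace $f_\theta(X_0)$ by the contrast $\sum_ig_if_\theta(x_i)$, where $g\sim\mathcal N(0,I_n)$ is independent of the noise. Then $\bar T$, at the true value of the contrast, satisfies the two displayed bounds.*

The exponent $1/36$ is crude. It can be sharpened when the class fits a diverging amount of noise, as measured by $D_n=L(\theta_0)-\min L_{c_0}$. In a linear model with $p\le n$ parameters, $D_n$ is of order $\sigma^2p$.

**Theorem 2.** *Consider a sequence of problems satisfying (G), in which the class, the truth and the input law may depend on $n$. Take $\kappa=1$ only if all the classes are star-shaped. Fix $0<\sigma_1<\sigma_2$, and suppose that $D_n\to\infty$ in probability at noise level $\sigma_1$. Then there are sets $N_n$ of Lebesgue measure $o(1)$ such that, for all noise levels $\sigma^{(n)}\in[\sigma_1,\sigma_2]\setminus N_n$:*

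*(a) $S(c_0)$ is tight, and every subsequential limit $S_\infty$ satisfies*
$$\mathbb E(S_\infty-u)_+\le\mathbb E(\kappa Z^2-u)_+\qquad\text{for all }u\ge0.$$

*(b) If also $\hat f(X_0)-c_0\to0$ in probability, then (a) holds for $\bar T(c_0)$, and for every $z>0$,*
$$\limsup_n\mathbb P\big(H(c_0)>6\kappa z^2\big)\le6\bar\Phi(z).$$

To turn (a) into a threshold, let $z=z_{1-\alpha/2}$ be the normal quantile and $q_\alpha=\mathbb E[Z^2\mid Z^2>z^2]$. Markov's inequality with $u=\kappa z^2$ shows that $\{c:S(c)\le\kappa q_\alpha\}$ has asymptotic coverage at least $1-\alpha$. At the 95% level $q_\alpha\approx5.58$, against the classical $3.84$.

### 2.5 Calculating an interval

Practical training rarely finds a global minimum. By a *full-batch algorithm* we mean any measurable rule that selects $\theta$ from the summed squared loss, viewed as a function of $\theta$, and an independent seed. Gradient descent and full-batch Adam are examples, with any weight decay and any number of steps.

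Let $\hat f_a$ be the network returned when $(X_0,a)$ is added to the data. Let $\mathrm{RSS}_a$ be its sum of squared residuals on the $n+1$ points. At $a=c_0\pm t$, the corresponding sum for $f_0$ is $|\varepsilon|^2+t^2$.

**Theorem 3.** *Assume (G), fix $t>0$, and let $z=z_{1-\alpha/2}$.*

*(a) For every full-batch algorithm,*
$$\mathbb P\left(c_0-\hat f_{c_0+t}(X_0)\ge\frac{\sigma^2z^2}{2t}+\frac t2\Big(\frac{\mathrm{RSS}_{c_0+t}}{|\varepsilon|^2+t^2}-1\Big)\right)\le\frac\alpha2,\tag{3}$$
*and symmetrically in the other direction. This needs neither compactness nor a well-specified model. Hence, with $w=\sigma^2z^2/(2t)$, the set*
$$\{c:\ \hat f_{c-t}(X_0)-w\le c\le\hat f_{c+t}(X_0)+w\}$$
*covers $c_0$ with probability at least $1-\alpha-\pi_t$. Here $\pi_t$ is the probability that one of the two runs at $c=c_0$ fits worse than $f_0$.*

*(b) For a global minimiser over a class as in Section 2.1, we have $\pi_t=0$, and $w=\kappa\sigma^2z^2/(4t)$ suffices. Moreover, two runs are enough. Let $[m_-,m_+]$ be a preliminary interval, possibly data-dependent, of length at most a constant $\mu$. Let $\mathcal E$ be the event that it contains $c_0$. Then*
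$$I=\big[\hat f_{m_--t}(X_0)-w,\ \hat f_{m_++t}(X_0)+w\big]$$
*satisfies*
$$\mathbb P(c_0\in I)\ge1-\alpha-\mathbb P(\mathcal E^c),\qquad\mathbb E\big[|I|;\mathcal E\big]\le2(t+\mu)\ell_{t+\mu}+2w.$$
*Here $\ell_t=\mathbb E[\langle y,\hat v\rangle/|y|^2]$, where $y=(t,\varepsilon)$ and $\hat v$ lists the errors of $\hat f_{c_0+t}$ at $X_0,\dots,X_n$.*

The number $\ell_t$ is the effective number of degrees of freedom per observation. Suppose it is close to $\ell$ over the relevant range and $\mu\ll t$. Then the best $t$ makes the bound on the half-length about $z\sigma\sqrt{\kappa\ell}$. For linear regression with $1\ll p\ll n$, this is the classical $z\sigma\sqrt{p/n}$. In (b), a poor choice of $t$ costs length but not coverage.

### 2.6 Related work

*Regular models.* The theorem of Wilks (1938) has been extended to semiparametric models (Murphy and van der Vaart, 1997), growing dimension (Andresen and Spokoiny, 2014) and smoothing splines (Shang and Cheng, 2013). These results treat a fixed hypothesis and rely on quadratic expansions.

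*Convex models.* Banerjee and Wellner (2001) found a pivotal limit for monotone functions. Han, Sen and Shen (2022) study high-dimensional likelihood ratios under convex constraints. For a convex cone with apex at the truth, the mean bound in Theorem 1(b) also follows from the conic kinematic formula (Schneider and Weil, 2008, Section 6.5). We know of no earlier bound of this kind for arbitrary nonconvex classes.

*Refitting methods.* Wainwright (2025) bounds the in-sample error by a refit, assuming a firmly non-expansive estimator. Kuzborskij and Abbasi-Yadkori (2025) treat local minimisers at a fixed input, but bound the deviation from the mean prediction and not from the truth. Full conformal prediction (Vovk et al., 2005) also retrains with an added point. It covers the next label rather than $f_0(X_0)$.

*Borrowed tools.* The link between error and correlation with the noise underlies covariance penalties (Efron, 2004). Rotating a Gaussian pair is the device behind data fission (Leiner et al., 2023) and the concentration argument of Maurey and Pisier (Pisier, 1986). In Theorem 2, the stop-loss bound follows Meilijson and Nádas (1979). Averaging over a parameter to obtain concentration is standard for spin glasses (Ghirlanda and Guerra, 1998).

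## 3 Examples

### 3.1 Deep linear networks

Suppose $f_\theta(x)=\langle\beta(\theta),x\rangle$ and the inputs are centred Gaussian with any covariance, known or not. Then (G) holds for every map $\beta$. This covers deep linear, diagonal and linear convolutional networks, under any closed constraints on rank, sparsity or weight norms. The dimension may exceed $n$.

### 3.2 Deep nonlinear networks with average pooling

Let an input consist of $J$ i.i.d. bounded patches $X^{(1)},\dots,X^{(J)}$. Let $h_\theta$ be a feed-forward network of any depth and width, and pool its centred outputs:
$$f_\theta(X)=J^{-1/2}\sum_{j=1}^J\big(h_\theta(X^{(j)})-\mathbb E\,h_\theta(X^{(1)})\big).$$

**Corollary 4.** *Fix $n$, $t$, the architecture and the law of a patch, and let $J\to\infty$.*

*(a) Let $h_\theta$ be a ReLU network with $\theta$ in a compact subset of $\mathbb R^p$. Suppose that $h_{\theta_0}(X^{(1)})$ has positive variance and that the class contains $(1\pm\gamma)h_{\theta_0}$ for some $\gamma>0$. Then $\limsup\mathbb E\,S(c_0)\le2$. For global minimisers, the set in Theorem 3(a) has limiting coverage at least $1-\alpha$.*

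*(b) Let the activation be smooth, and train with a fixed number of gradient steps, with or without weight decay. Then (3) holds in the limit.*

No relation between $p$ and $n$ is required.

### 3.3 Three toy examples

**Proposition 5.**

*(a) Neither value of $\kappa$ in Theorem 1(a) can be lowered.*

*(b) There is a sequence of star-shaped classes satisfying (G) for which $T(c_0)\to\infty$ in probability and $\mathbb P(H(c_0)\le u)\to\tanh(u/4)$.*

*(c) Without (G), both $S(c_0)$ and $\bar T(c_0)$ can diverge in probability, even for convex classes.*

In (b), the ordinary likelihood-ratio set has vanishing coverage at every fixed threshold. Filling its gaps raises the coverage of the nominal 95% set only to 74%. Interpolation entered DeepLR as a computational shortcut, but here it is what restores the classical mean bound.

## 4 Discussion and conclusion

At a random input with Gaussian features, one interpolated constraint costs at most two degrees of freedom on average, in every well-specified compact regression model. Singular parametrisations, competing minima and overparameterisation do not change this bound.

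The results have clear limits. Coverage is averaged over $X_0$, so nothing is claimed at a chosen or out-of-distribution input. A fully connected ReLU network generally violates (G), even with Gaussian inputs, and then only Theorem 1(b) applies. We do not treat classification. Nor do we analyse the exact DeepLR implementation, which replaces the labels by fitted values and always interpolates from $\hat f$.

### 4.1 Future work

- Find how many patches Corollary 4 needs as $n$ and $p$ grow.
- Decide whether the law in Proposition 5(b) is the worst possible for $H$ over star-shaped classes.
- Find a substitute for rotation invariance under the logistic loss.

## Appendix A: Proofs of the theorems

We write the statistic as an integral over the size of the pseudo-observation's error. We then find the law of the integrand and bound the integral by a deterministic inequality.

### A.1 Notation and two lemmas

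In setting (a) of Theorem 1, put
$$v(\theta)=\big(f_\theta(X_i)-f_0(X_i)\big)_{i=0}^n,\quad s=|\varepsilon|,\quad\omega=(0,\varepsilon)/s,\quad\eta=(1,0,\dots,0).$$
With $(X_0,c_0+t)$ added, the loss is $|y_t-v(\theta)|^2$, where $y_t=s\omega+t\eta$. The error at $X_0$ is $\langle\eta,v(\theta)\rangle$. All our statistics depend only on $s$ and the processes $|v|^2$, $\langle\omega,v\rangle$ and $\langle\eta,v\rangle$.

By (G), $Ov$ has the law of $v$ for every orthogonal matrix $O$. Taking $O$ independent and Haar distributed, we may assume that **$(\omega,\eta)$ is a uniform orthonormal pair, independent of $(v,s)$**.

In setting (b), put $v(\theta)=(f_\theta(x_i)-f_0(x_i))_{i=1}^n$, $s=\sigma$, $\omega=\varepsilon/\sigma$ and $\eta=g$, and again $y_t=s\omega+t\eta$.

In both settings let $V=v(\Theta)$, which contains $0$, and define
$$G(y)=\max_{v\in V}\big(2\langle y,v\rangle-|v|^2\big)\ge0.$$
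Let $\hat v(y)$ be a measurable choice of maximiser. The function $G$ is convex with subgradient $2\hat v(y)$, so $b(t)=\langle\eta,\hat v(y_t)\rangle$ is nondecreasing. Write $\Lambda$ for the statistic in Theorem 1. By (1),
$$\sigma^2\Lambda=G(y_0)-\inf_tG(y_t)=2\int_0^\infty b(t)_-\,dt+2\int_{-\infty}^0b(t)_+\,dt.\tag{4}$$
At most one of the two integrals is nonzero. They have the same law, by the symmetry $\eta\mapsto-\eta$.

**Lemma 6.** *For an angle $\vartheta$ determined by $(v,s)$, let*
$$\xi=\omega\cos\vartheta+\eta\sin\vartheta,\qquad\zeta=-\omega\sin\vartheta+\eta\cos\vartheta.$$
*Let $\hat v$ be any vector determined by $(v,s,\xi)$, and put $A=\langle\xi,\hat v\rangle$ and $Q=|\hat v|^2$. Then $s\langle\zeta,\hat v\rangle=BW$ with $W=sU$, where:*

- *$B=\sqrt{Q-A^2}$ in setting (a), and $B=\sqrt Q$ in setting (b);*
- *$U$ is symmetric and independent of $(v,s,\xi)$, and $W\sim\mathcal N(0,\sigma^2)$;*
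- *the joint law of $(v,s,\xi,U)$ does not depend on $\vartheta$.*

*Proof.* Given $(v,s)$, the pair $(\xi,\zeta)$ has the law of $(\omega,\eta)$. In setting (b), $\zeta$ is standard Gaussian and independent of $\xi$, which gives the claim.

In setting (a), given $\xi$, the vector $\zeta$ is uniform on the unit sphere of the $n$-dimensional space $\xi^\perp$. Let $U$ be its coordinate along $\hat v-A\xi$, or along any measurably chosen direction in $\xi^\perp$ if that vector vanishes. Then $U$ is a coordinate of a uniform unit vector in $\mathbb R^n$, independent of $(v,s,\xi)$. Hence $sU$ has the law of $\varepsilon_1$. ∎

Take $\tan\vartheta=t/s$ and write $\rho=\sqrt{s^2+t^2}$. Then $y_t=\rho\xi$ and $\eta=(t\xi+s\zeta)/\rho$. So every $\hat v$ determined by $(v,s,y_t)$ satisfies
$$\langle\eta,\hat v\rangle=\frac{tA+BW}{\rho}.\tag{5}$$
Put $\Gamma=2\rho A-Q$. For $t>0$, maximising over $\sqrt Q$ gives
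$$-\langle\eta,\hat v\rangle\le\frac{\sqrt Q\,W_-}{\rho}-\frac{t(\Gamma+Q)}{2\rho^2}\le\frac{W_-^2}{2t}-\frac{t\Gamma}{2\rho^2}.\tag{6}$$

**Lemma 7.** *Fix $V$ and a vector $\xi$. For $r>0$ put $A(r)=\langle\xi,\hat v(r\xi)\rangle$ and $Q(r)=|\hat v(r\xi)|^2$. Then $A$ and $Q$ are nondecreasing, and $Q(r)\le\kappa rA(r)$. Moreover, for all $s>0$ and $\nu\ge0$,*
$$2\int_0^\infty\big(\nu\sqrt{Q(\rho)}-tA(\rho)\big)_+\frac{dt}{\rho}\le\kappa\nu^2,\qquad\rho=\sqrt{s^2+t^2}.$$

*Proof.* For $r<r'$, comparing the two maximisers gives
$$2r\,(A(r')-A(r))\le Q(r')-Q(r)\le2r'(A(r')-A(r)).$$
So both functions are nondecreasing.

The function $\Gamma(r)=G(r\xi)=2rA-Q$ is convex and nonnegative, with $\Gamma'=2A$ almost everywhere. Thus $Q\le2rA$. If $V$ is star-shaped, then $2\lambda rA-\lambda^2Q$ is maximal over $[0,1]$ at $\lambda=1$, so $Q\le rA$.

From now on evaluate $A$, $Q$ and $\Gamma$ at $\rho$, and view them as functions of $t$. Put
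$$M=2\kappa\rho A-Q=\kappa\Gamma+(\kappa-1)Q.$$
Then $M\ge Q$. Since $Q$ is nondecreasing, we have the inequality of measures
$$dM\ge\kappa\,d\Gamma=2\kappa A\,\frac t\rho\,dt=(M+Q)\frac{t}{\rho^2}\,dt.$$
Consequently
$$d\Big(\frac{tM}{\rho^2}\Big)\ge\frac{M(s^2-t^2)+(M+Q)t^2}{\rho^4}\,dt=\frac{Ms^2+Qt^2}{\rho^4}\,dt\ge\frac Q{\rho^2}\,dt.$$
Let $k(t)=\int_0^t\sqrt Q/\rho$. The Cauchy–Schwarz inequality and the last display give $k^2\le t^2M/\rho^2$. Also $MQ\le(M+Q)^2/4=\kappa^2\rho^2A^2$. Together these yield $k\sqrt Q\le\kappa tA$.

The integrand in the lemma is therefore at most $(\nu-k/\kappa)_+\,k'$. Its integral is at most $\kappa\nu^2/2$. ∎

### A.2 Proof of Theorem 1

*The mean.* By (5),
$$\mathbb E\,b(t)_-\le\mathbb E\Big[\big(W_-\sqrt{Q(\rho)}-tA(\rho)\big)_+\big/\rho\Big].$$
The law of $(v,s,\xi,U)$ does not depend on $t$, so on the right we may use a single copy for all $t$. Tonelli's theorem and Lemma 7 with $\nu=W_-$ give
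$$2\int_0^\infty\mathbb E\,b(t)_-\,dt\le\kappa\,\mathbb E\,W_-^2=\kappa\sigma^2/2.$$
By (4), $\mathbb E\,\Lambda\le\kappa$. The bound for $\bar T(c_0)$ in (a) follows from (2).

*The tail.* Rescale so that $\sigma=1$, and let $u\ge1$. By symmetry it suffices to bound $2\int_0^\infty b_-$. We split this integral at $t=s$.

The part over $t>s$ vanishes unless $b(s)<0$. It is at most $G(y_s)$, because $G\ge0$. If $b(s)<0$, then (6) with $t=s$ gives $G(y_s)\le2W_-^2$. So this part exceeds $u$ with probability at most $e^{-u/4}$.

The other part is the maximum of $F(\vartheta)=G(y_0)-G(y_{s\tan\vartheta})$ over $0\le\vartheta\le\pi/4$. Join $y_0$ to $y_{s\tan\vartheta}$ by the spiral
$$y(\lambda)=r_\lambda(\omega\cos\lambda\vartheta+\eta\sin\lambda\vartheta),\qquad r_\lambda=s(\cos\vartheta)^{-\lambda},\qquad0\le\lambda\le1.$$
The function $G(y(\lambda))$ is Lipschitz, with derivative $2\langle y'(\lambda),\hat v(y(\lambda))\rangle$ almost everywhere. Apply Lemma 6 at the angle $\lambda\vartheta$, and use
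$$-\log\cos\vartheta\ge\vartheta^2/2,\qquad r_\lambda A\ge Q/2,\qquad r_\lambda\le\sqrt2\,s.$$
With $\tau=\vartheta\sqrt{Q(r_\lambda)}$, we obtain
$$-\frac d{d\lambda}G(y(\lambda))=2r_\lambda A\log\cos\vartheta-\frac{2\vartheta r_\lambda}{s}BW\le3\tau W_--\frac{\tau^2}2.$$
By Jensen's inequality, $\mathbb E(F(\vartheta)-u)_+\le\int_0^1\mathbb E(3\tau W_--\tau^2/2-u)_+\,d\lambda$.

Again use a single copy of $(v,s,\xi,U)$ on the right. For fixed $\lambda$, the ratio $\tau/\vartheta$ is nondecreasing in $\vartheta$. Where $\tau>0$, the image of the measure $d\vartheta/\vartheta$ is therefore dominated by $d\tau/\tau$. Hence
$$\mathbb E\int_0^{\pi/4}(F-u)_+\frac{d\vartheta}\vartheta\le\mathbb E\int_0^\infty\Big(3\tau W_--\frac{\tau^2}2-u\Big)_+\frac{d\tau}\tau\le9\,\mathbb E\big[W_-^2;\ 9W_-^2>2u\big].$$

Suppose that $G(y_0)-G(y_t)\ge3u$ at some $t^*\in(0,s]$. By concavity, this difference is at least $2u$ on $[2t^*/3,t^*]$. Since
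$$\frac{d\log\vartheta}{d\log t}=\frac{\sin2\vartheta}{2\vartheta}\ge\frac2\pi,$$
the corresponding angles have $d\vartheta/\vartheta$-measure at least $\frac2\pi\log\frac32>\frac14$. Therefore
$$\mathbb P(\max F\ge3u)\le\frac{36}u\,\mathbb E\big[W_-^2;\ 9W_-^2>2u\big]\le C'e^{-u/9}.$$
Combining the two parts gives $\mathbb P(\Lambda>4u)\le Ce^{-u/9}$. Enlarging $C$ covers $u<1$. ∎

### A.3 Proof of Theorem 2

*Step 1: good noise levels.* For $\xi$ uniform on the unit sphere, put $d(r)=r\,\mathbb E[A(r)\mid V]$. This is nondecreasing, and $2d(r)\ge\mathbb E[G(r\xi)\mid V]$.

Let $r_n=\sigma_1\sqrt n(1+n^{-1/4})$. At noise level $\sigma_1$, with probability tending to one, $D_n=G(s\omega)\le G(r_n\omega)$. By the conditional Markov inequality, $d(r_n)\to\infty$ in probability. Choose $K=K_n\to\infty$ with $\mathbb P(d(r_n)\ge K^6)\to1$.

On that event define
$$\phi(r)=d(\max(r,r_n))^{-1/2}\le K^{-3},\qquad\delta(r)=K\sqrt n\,\phi(r).$$
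Call $r$ *unstable* if $\phi(r-\delta(r))-\phi(r+\delta(r))>\phi(r)/K$. At an unstable point, the Hardy–Littlewood maximal function of the measure $-d\phi$ exceeds $1/(2K^2\sqrt n)$. This measure has mass at most $K^{-3}$. By the weak-type inequality, the unstable points have Lebesgue measure $O(\sqrt n/K)$.

Put $\hat\sigma=s/\sqrt n$. Call $(V,s)$ *good* if

- $d(r_n)\ge K^6$ and $s\ge r_n+\sqrt n/K^2$,
- $s$ is not unstable, and
- $|\hat\sigma/\sigma-1|\le n^{-1/4}$.

Draw $\sigma$ uniformly from $[\sigma_1,\sigma_2]$. Given $V$ and a value of $s/\sigma$ near $\sqrt n$, the variable $s$ has density $O(n^{-1/2})$. Thus $e_n=\int_{\sigma_1}^{\sigma_2}\mathbb P_\sigma(\text{not good})\,d\sigma\to0$. Take $N_n=\{\sigma:\mathbb P_\sigma(\text{not good})>\sqrt{e_n}\}$, which has measure at most $\sqrt{e_n}$.

*Step 2: the rescaled path.* Condition on a good $(V,s)$. The estimates below are uniform over such pairs. Write $d=d(s)$ and $\delta=\delta(s)=K\sqrt{n/d}=o(s)$. For $|r-s|\le\delta$, stability gives $\mathbb E\,A(r)=(1+o(1))\,d/s$. The Poincaré inequality on the unit sphere of $\mathbb R^{n+1}$ gives
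$$\operatorname{Var}G(r\xi)\le\frac{4r^2}n\,\mathbb E\,Q(r)=O(d).$$

Put $\ell=d/s^2$. For $x\in\mathbb R$, set
$$t=\hat\sigma x/\sqrt\ell,\qquad\beta(x)=b(t)/(\hat\sigma\sqrt\ell).$$
For fixed $x$ we have $\rho-s=O(\sqrt n/d)=o(\delta)$. By convexity, $2A(\rho)$ lies between the left and right difference quotients of $r\mapsto G(r\xi)$ at $\rho$, with step $\delta/2$. Both quotients have mean $(2+o(1))\,d/s$ and standard deviation $O(\sqrt d/\delta)=o(d/s)$. Hence $\rho A(\rho)/d\to1$ in probability.

Since $B^2\le\kappa\rho A$, identity (5) now yields
$$x-\sqrt\kappa\,(Z_x)_--o_P(1)\le\beta(x)\le x+\sqrt\kappa\,(Z_x)_++o_P(1),\tag{7}$$
where $Z_x=\sqrt n\,U$ converges in law to $Z$. For noise levels outside $N_n$, (7) also holds unconditionally. By (4), $S(c_0)=(1+o_P(1))S'$, where
$$S'=2\int_0^\infty\beta_-+2\int_{-\infty}^0\beta_+.$$

*Step 3: part (a).* Let $\mathcal E_R$ be the event that $0<\beta(R)<2R$ and $-2R<\beta(-R)<0$. By (7), $\limsup\mathbb P(\mathcal E_R^c)\le4\bar\Phi(R/\sqrt\kappa)$. On $\mathcal E_R$, monotonicity gives $|\beta|\le2R$ on $[-R,R]$ and $S'\le4R^2$. This proves tightness.

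Let $\psi(x)=(\sqrt u-|x|)_+$, so that $2\int_0^\infty\psi=u$. Only one of the integrals in $S'$ can be nonzero. Thus on $\mathcal E_R$,
$$(S'-u)_+\le2\int_0^R(-\beta-\psi)_++2\int_{-R}^0(\beta-\psi)_+.$$
The integrands are bounded on $\mathcal E_R$. So (7) and the reverse Fatou lemma give
$$\limsup\mathbb E\big[(S'-u)_+;\mathcal E_R\big]\le4\int_0^\infty\mathbb E\big(\sqrt\kappa Z-\max(x,\sqrt u)\big)_+dx=\mathbb E(\kappa Z^2-u)_+.$$
The equality uses $2\int_0^\infty(a-\max(x,\sqrt u))_+\,dx=(a^2-u)_+$ for $a\ge0$.

It follows that, for every $m>0$,
$$\mathbb E\min\big((S_\infty-u)_+,m\big)\le\mathbb E(\kappa Z^2-u)_++4m\bar\Phi(R/\sqrt\kappa).$$
Let $R\to\infty$, and then $m\to\infty$.

*Step 4: part (b).* The claim for $\bar T$ follows from (2).

The network with error vector $\hat v(y_t)$ minimises $L_{c_0}-2t\langle\eta,v\rangle$. Comparing it with $\hat v(y_0)$ shows that its loss $L$ exceeds $\min L$ by at most
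$$2t(b(t)-b(0))+(\hat f(X_0)-c_0)^2.$$
Fix $0<z'<z$ and put $x=\sqrt\kappa\,z'$. By (7), outside an event of probability at most $6\bar\Phi(z')+o(1)$, we have $|\beta(x')-x'|<x$ for each $x'\in\{-x,0,x\}$. The networks corresponding to $\pm x$ then lie on opposite sides of $c_0$ at $X_0$. Their excess losses are at most $6\hat\sigma^2x^2+o_P(1)$. So $H(c_0)\le6\kappa z'^2+o_P(1)$ outside that event. Let $z'\uparrow z$. ∎

### A.4 Proof of Theorem 3

Condition on the seed. With the label $c_0+t$, the algorithm sees only the function $|y_t-v(\cdot)|^2$. Its error vector $\hat v$ is thus determined by $(v,y_t)$, and (5) and (6) apply. These use neither compactness nor $0\in V$.

We have $\mathrm{RSS}_{c_0+t}=\rho^2-\Gamma$ and $\rho^2=|\varepsilon|^2+t^2$. By (6), the event in (3) implies $W_-\ge\sigma z$, which has probability $\alpha/2$. The other direction is symmetric, and a union bound completes (a).

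For a global minimiser, $Q\le\kappa\rho A$. Then (5) gives
$$-b(t)\le\frac{\sqrt Q\,W_-}\rho-\frac{tQ}{\kappa\rho^2}\le\frac{\kappa W_-^2}{4t},$$
which justifies the smaller $w$.

On $\mathcal E$, the label $m_++t$ lies in $[c_0+t,\,c_0+t+\mu]$. By monotonicity of $b$,
$$b(t)\le\hat f_{m_++t}(X_0)-c_0\le b(t+\mu),$$
and symmetrically for the other endpoint. The left inequality gives the coverage. The right one bounds $|I|$ on $\mathcal E$ by the nonnegative variable $b(t+\mu)-b(-t-\mu)+2w$. Finally, (5) gives $\mathbb E\,b(\pm t)=\pm t\,\mathbb E[A/\rho]=\pm t\ell_t$ for every $t>0$. ∎

### A.5 Proof of Corollary 4

(a) The map $\theta\mapsto h_\theta$ is Lipschitz, uniformly over the bounded patches. Such a class is Donsker (van der Vaart, 1998, Theorem 19.5 and Example 19.7). So $v$ converges in law, in the uniform norm, to a process with i.i.d. centred Gaussian coordinates. Theorems 1 and 3 apply to this limit.

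In the limit, the error at $X_0$ almost surely takes both signs, namely at the networks $(1\pm\gamma)h_{\theta_0}$. Near such a $v$, the infimum in (4) is attained in a bounded range of $t$. Hence $S(c_0)$ is continuous there as a function of $(v,\varepsilon)$. Since $0\le\sigma^2S(c_0)\le|\varepsilon|^2$, its mean converges to the Gaussian value, which is at most 2.

The event that some minimiser at $y_t$ has error at most $-w$ at $X_0$ is closed. In the Gaussian limit the minimising error vector is almost surely unique. Indeed, in the rotated model $y_t$ has a density given $V$, and $G$ is differentiable almost everywhere. The event therefore has probability at most $\alpha/2$ in the limit model, and the portmanteau theorem applies. The other direction is symmetric.

(b) The same central limit theorem applies jointly to $v$ and $\nabla_\theta v$ on compact sets. Given the seed, the result of finitely many gradient steps is continuous in $(v,\nabla_\theta v,\varepsilon)$ under locally uniform convergence. So the event in (3) is closed, and the portmanteau theorem applies again. ∎

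### A.6 Proof of Proposition 5

Take $\sigma=1$ and $f_0=0$. In (a) and (b), let $X\sim\mathcal N(0,I_p)$ and $f_\theta(x)=\langle\theta,x\rangle$. Iterated limits become sequences by a diagonal argument.

(a) Let $p\to\infty$ with $p/n\to0$. For $0<a<2$, take $\Theta=\{0\}\cup\{|\theta|=a\sqrt{p/n}\}$. For the star-shaped case, take the ball of radius $\sqrt{p/n}$ and put $a=1$. Fix $x>0$ and set $t=x\sqrt{n/p}$.

The singular values of the design matrix are $(1+o_P(1))\sqrt n$. The projection of $y_t$ on its column space has norm $(1+o_P(1))\sqrt p$. Therefore
$$Q=(a^2+o_P(1))p,\qquad\rho A=(a+o_P(1))p,\qquad A^2=o_P(p).$$
By (5), $\sqrt{n/p}\,b(t)$ converges in law to $a(x+Z)$. Formula (4) and Fatou's lemma give
$$\liminf\mathbb E\,S(c_0)\ge4a\int_0^\infty\mathbb E(x+Z)_-\,dx=a.$$

(b) Let $\Theta$ be the union of the $p$ coordinate segments $[-1,1]e_j$. Almost surely, $f_\theta(X_0)=0$ forces $\theta=0$. As $n\to\infty$, the loss reductions along the axes converge to $Z_1^2,\dots,Z_p^2$, with $Z_j$ independent standard normals. Orient each $Z_j$ by the sign of $X_{0j}$, and put $M_\pm=\max_j(\pm Z_j)_+^2$. Then, in law,
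$$T(c_0)\to\max(M_+,M_-),\qquad H(c_0)\to|M_+-M_-|.$$
As $p\to\infty$, the first limit diverges. After a common centring, $M_+/2$ and $M_-/2$ converge to independent Gumbel variables. Their difference is standard logistic, which gives $\tanh(u/4)$.

(c) Let $X$ be uniform on $k$ points. Take the convex class of all $f$ such that $m\le f\le3m$ for some $m\in[0,1]$. Every nonzero member is positive at $X_0$. Hence $S(c_0)=D_n$ and $\bar T(c_0)\ge D_n$.

As $n\to\infty$, the standardised noise averages at the $k$ points converge to independent standard normals $Z_j$. Take $f$ proportional to $2$ plus the sign of the noise average at each point, with the best nonnegative multiple. This multiple is $O_P(n^{-1/2})$, so the pseudo-observation is negligible. The loss reduction converges in law to
$$\frac{\big(\sum_j(2Z_j+|Z_j|)\big)_+^2}{\sum_j(2+\operatorname{sign}Z_j)^2}.$$
As $k\to\infty$, this equals $(2/(5\pi)+o_P(1))\,k$, which diverges. ∎

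### A.7 Comments on the assumptions

Assumption (G) enters only through the rotation invariance of $v$. Correct specification enters only through $0\in V$. The mean bound in Theorem 1(a) does not need Gaussian noise: its proof uses only $\mathbb E[W_-^2\mid s]=s^2/(2n)$. That bound therefore holds for any noise vector that is independent of the inputs and satisfies $\mathbb E|\varepsilon|^2\le n\sigma^2$.
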